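# A short proof of weak convergence of the generalized primal affine scaling algorithm for nondegenerate convex programs

Claude

*Autonomous unpublished manuscript*

Cunha, Pinto, Oliveira and da Cruz Neto introduced a primal affine scaling algorithm for each metric $X^{-r}$, $r\ge1$. They proved that its accumulation points are optimal if the objective is convex and differentiable, the linear constraints have full rank and are nondegenerate, and the level set of the interior starting point is bounded. We give a short, self-contained proof under the same hypotheses. It rests on the fact that two accumulation points with the same support have the same reduced cost. We also show that nondegeneracy can be dropped when $r>1$, and we give a short proof of the same authors' theorem on the dual algorithm for dual nondegenerate linear programs.

*Keywords:* Interior Point Algorithms; Affine Scaling; Convex Programming; Degeneracy

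## 1 Introduction

Our subject is the convergence of *affine scaling algorithms*, and in particular the main theorem of Cunha, Pinto, Oliveira and da Cruz Neto [1, Theorem 2.12]. It concerns nondegenerate, linearly constrained, differentiable convex programs with a bounded starting level set. For every $r\ge1$ it asserts *weak convergence*: the iterates are bounded, the steps tend to zero, and all accumulation points are optimal. Complementarity in the limit follows from a standard descent argument. The difficulty is to show that the limiting reduced costs are nonnegative, without knowing that the iterates converge.

For $r=2$, the nondegenerate linear case is due to Dikin (see [2]) and the nondegenerate convex case to Gonzaga and Carlos [3]. Trust region steps are treated in [4], other powers in [5], and general Hessian metrics in [6]. To our knowledge, these works handle convex objectives by the scheme of [3], which is also the scheme of [1]. One attaches a set $\Omega$ to a fixed accumulation point and proves that $\Omega$ is convex and that the reduced cost is constant on it. One then builds a neighbourhood $\Omega_\delta$, excludes accumulation points from $\Omega_\delta\setminus\Omega$, and studies the exits of the iterates from $\Omega_\delta$. In [1] this takes seven statements, numbered 2.5 to 2.11.

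We replace that construction by a count. At an accumulation point, the reduced cost is determined by the support (Lemma 2.2). The reduced costs therefore have finitely many accumulation points. Since their increments vanish, they converge, and the sign of the limit is then immediate.

The ingredients have antecedents. For linear objectives, where the limiting dual estimates are basic solutions, reasoning of this kind goes back, as far as we know, to Dikin's proof [2]; so does the final sign argument. The equality of gradients in Lemma 2.2 is Mangasarian's observation [7], and the remark on sequences with vanishing increments is the scalar case of a classical theorem of Ostrowski. All of these are proved where they are used. Our contribution is to observe that the count remains valid for convex objectives and makes $\Omega$ and $\Omega_\delta$ unnecessary.

For $r>1$ we give a second short proof, which needs no nondegeneracy. Its barrier function is, up to a factor, one term of the Bregman distance that serves as a Lyapunov function for the continuous flow [8]. Results without nondegeneracy exist for other step rules: see [9, 10] for linear programs and [11] for convex semidefinite programs. The theorem of [6], for Lipschitz gradients and Armijo steps, is also stated with only a rank condition on the constraint matrix.

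Sections 2.1 and 2.2 contain the complete proof of the main theorem. Section 2.3 treats degenerate problems with $r>1$, section 3 treats the dual algorithm, and section 4 lists what is not settled here.

## 2 The Generalized Primal Method

### 2.1 *Introduction*

The problem is

$$
\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad Ax=b,\ \ x\ge0, \tag{1}
$$

with $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $f:\mathbb R^n\to\mathbb R$ convex and differentiable. We quote only one result: a differentiable convex function on $\mathbb R^n$ has a continuous gradient [12, Corollary 25.5.1].

Fix $r\ge1$, $\beta>0$ and $\delta\in(0,1)$. Write $X=\operatorname{diag}(x)$, and call $\{i:x_i\ne0\}$ the *support* of $x$. For $x\ge0$ such that $AX^rA^T$ is invertible, define

$$
y(x)=(AX^rA^T)^{-1}AX^r\nabla f(x),\qquad s(x)=\nabla f(x)-A^Ty(x),\qquad d(x)=X^rs(x). \tag{2}
$$

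The vector $s(x)$ is the *reduced cost*. By its definition,

$$
\nabla f(x)^Tw=s(x)^Tw\qquad\text{whenever } Aw=0. \tag{3}
$$

The choice of $y(x)$ gives $Ad(x)=0$, so that

$$
\nabla f(x)^Td(x)=\sum_i x_i^r\,s_i(x)^2. \tag{4}
$$

**Algorithm GPAS** [1]. Start from a feasible $x^0>0$. For $k=0,1,\dots$, set

$$
\begin{aligned}
s^k&=s(x^k),\qquad d^k=d(x^k),\\
\mu^k&=\max\{0,\ \max_i\,(x_i^k)^{r-1}s_i^k\},\qquad \alpha^k=\delta/(\beta+\mu^k),\\
t^k&\in\arg\min\{f(x^k-td^k):0\le t\le\alpha^k\},\\
x^{k+1}&=x^k-t^kd^k.
\end{aligned}
$$

We have $0\le t^k\le\delta/\beta$ and, coordinate by coordinate,

$$
x_i^{k+1}=x_i^k(1-h_i^k),\qquad h_i^k:=t^k(x_i^k)^{r-1}s_i^k\le\alpha^k\mu^k<1. \tag{5}
$$

Hence all iterates are feasible and positive.

### 2.2 *Convergence for Nondegenerate Problems*

The hypotheses are those of [1].

**Assumption 1:** $\operatorname{rank}A=m$.

**Assumption 2:** There is a feasible point $x^0>0$, from which the algorithm starts.

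**Assumption 3** (nondegeneracy)**:** For every feasible $x$, the columns of $A$ indexed by the support of $x$ span $\mathbb R^m$.

**Assumption 4:** The set $L=\{x\ge0: Ax=b,\ f(x)\le f(x^0)\}$ is bounded.

The line search allows $t=0$, so $f(x^k)$ is nonincreasing. Thus the iterates stay in the compact set $L$, the values $f(x^k)$ decrease to a limit $f^*$, and every accumulation point of $\{x^k\}$ is feasible with value $f^*$. These facts do not use Assumption 3.

Assumption 3 makes $AX^rA^T$ positive definite at every feasible $x$. Under it, $s(\cdot)$ is defined and uniformly continuous on $L$, and $\{s^k\}$ is bounded.

We begin with the descent argument.

**Proposition 2.1** *Let Assumptions 1, 2 and 4 hold, and let $\{s^k\}$ be bounded. Then $X_ks^k\to0$ and $x^{k+1}-x^k\to0$.*

*Proof* Since $r\ge1$, the sequence $\{\mu^k\}$ is bounded, so $\alpha^k\ge\alpha$ for some $\alpha>0$. Therefore

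$$
f(x^k-td^k)\ge f(x^{k+1})\ge f^*\qquad\text{for all } k \text{ and all } t\in[0,\alpha].
$$

Let $(\bar x,\bar s)$ be any accumulation point of the bounded sequence $\{(x^k,s^k)\}$, and put $\bar d=\bar X^r\bar s$. In the limit, $f(\bar x-t\bar d)\ge f^*=f(\bar x)$ for $t\in[0,\alpha]$. Differentiating at $t=0$ and passing to the limit in (4), we get

$$
0\ge\nabla f(\bar x)^T\bar d=\sum_i\bar x_i^r\,\bar s_i^2 .
$$

So $\bar X\bar s=0$ and $\bar d=0$. Hence $X_ks^k\to0$ and $d^k\to0$. As $t^k\le\delta/\beta$, the steps tend to zero. □

The next lemma is the key to the proof.

**Lemma 2.2** *Let Assumptions 1–4 hold. If two accumulation points $u,v$ of $\{x^k\}$ have the same support $B$, then $s(u)=s(v)$.*

*Proof* By Proposition 2.1, $s(u)$ and $s(v)$ vanish on $B$. Since $v-u$ vanishes outside $B$, (3) gives $\nabla f(u)^T(v-u)=0$. Also $f(u)=f(v)=f^*$. So the convex function $x\mapsto f(x)-\nabla f(u)^Tx$, which attains its minimum over $\mathbb R^n$ at $u$, attains it at $v$ too. This gives $\nabla f(v)=\nabla f(u)$. Consequently $A^T(y(v)-y(u))=s(u)-s(v)$. This vector vanishes on $B$, so Assumption 3 yields $y(u)=y(v)$, and then $s(u)=s(v)$. □

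We can now prove the main theorem.

**Theorem 2.3** ([1, Theorem 2.12]) *Let $r\ge1$ and let Assumptions 1–4 hold. Then the iterates of GPAS satisfy:*

(a) *$\{x^k\}$ is bounded;*

(b) *$x^{k+1}-x^k\to0$;*

(c) *every accumulation point of $\{x^k\}$ is an optimal solution of (1).*

*Proof* Part (a) holds because $x^k\in L$, and part (b) is contained in Proposition 2.1.

For (c), fix $i$. Each accumulation point of the bounded sequence $\{s_i^k\}$ equals $s_i(u)$ for some accumulation point $u$ of $\{x^k\}$. By Lemma 2.2, there are at most $2^n$ such numbers. On the other hand, $s_i^{k+1}-s_i^k\to0$ by (b) and uniform continuity. Any number strictly between $\liminf s_i^k$ and $\limsup s_i^k$ is crossed infinitely often, by steps tending to zero, and is therefore an accumulation point. Since there are only finitely many of these, $s_i^k$ converges to some $s_i^*$.

If $s_i^*<0$, then by (5) the positive sequence $\{x_i^k\}$ is eventually nondecreasing, which contradicts $x_i^ks_i^k\to0$. Hence $s^*\ge0$.

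Finally, let $\bar x$ be an accumulation point of $\{x^k\}$. Then $s(\bar x)=s^*$ and $\bar x^Ts^*=0$. For every feasible $z$, convexity and (3) give

$$
f(z)-f(\bar x)\ge\nabla f(\bar x)^T(z-\bar x)=(z-\bar x)^Ts^*=z^Ts^*\ge0. \qquad\square
$$

### 2.3 *Convergence without Nondegeneracy when $r>1$*

This subsection does not use Lemma 2.2 or Theorem 2.3. We first need the boundedness of the reduced costs, which is due to Dikin (see [2]). Our proof uses sign patterns, a device applied to scaled projections by Stewart [13]. The *sign pattern* of a vector is the list of the signs ($+$, $-$ or $0$) of its entries.

**Lemma 2.4** *Under Assumptions 1, 2 and 4, the sequence $\{s^k\}$ is bounded.*

*Proof* Given $k$, let $l$ be the first index such that $s^l$ has the sign pattern of $s^k$. The vector $d^l=X_l^rs^l$ has this pattern too, and $Ad^l=0$. By (3),

$$
\sum_i|d_i^l|\,|s_i^k|=(s^k)^Td^l=\nabla f(x^k)^Td^l .
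$$

Only finitely many indices $l$ occur, $\nabla f$ is bounded on $L$, and $d_i^l\ne0$ whenever $s_i^k\neq0$. The claim follows. □

**Theorem 2.5** *If $r>1$, then conclusions* (a)–(c) *of Theorem 2.3 hold under Assumptions 1, 2 and 4 alone.*

*Proof* Part (a) holds as before. Lemma 2.4 and Proposition 2.1 give (b) and $X_ks^k\to0$.

Suppose that (c) fails, so that $f(z)<f^*$ for some feasible $z$. By (3) and convexity, $(z-x^k)^Ts^k\le f(z)-f(x^k)$. Therefore

$$
\limsup_{k\to\infty}\ z^Ts^k\le f(z)-f^*<0. \tag{6}
$$

Consider the barrier $\Phi(x)=\sum_i z_i\,x_i^{1-r}$. The sequences $\{x_i^k\}$ and $\{s_i^k\}$ are bounded and their product tends to zero. As $r>1$, it follows that $(x_i^k)^{r-1}s_i^k\to0$, and so $h_i^k\to0$. Write

$$
(1-h)^{1-r}-1=(r-1)\,h\,q(h),
$$

where $q$ is continuous and $q(0)=1$. By (5) and the boundedness of $\{s^k\}$,

$$
\Phi(x^{k+1})-\Phi(x^k)=(r-1)\,t^k\sum_i z_i\,s_i^k\,q(h_i^k)=(r-1)\,t^k\big(z^Ts^k+o(1)\big).
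$$

By (6), this is nonpositive for large $k$, so $\{\Phi(x^k)\}$ is bounded. Hence, whenever $z_i>0$, the sequence $\{x_i^k\}$ is bounded away from zero, which forces $s_i^k\to0$. Thus $z^Ts^k\to0$, contradicting (6). □

## 3 The Generalized Dual Method

### 3.1 *Introduction*

Now let $f(x)=c^Tx$. The dual of (P) is

$$
\text{(D)}\qquad \text{maximize } b^Ty\quad\text{subject to}\quad A^Ty+s=c,\ \ s\ge0 .
$$

Fix $r\ge1$ and $\gamma\in(0,1)$, and write $S_k=\operatorname{diag}(s^k)$. In this section $x^k,y^k,s^k$ denote the sequences of the dual algorithm of [1], which we express through its primal estimates $x^k$.

**Algorithm GDAS** [1]. Start from $y^0$ with $c-A^Ty^0>0$. For $k=0,1,\dots$, set

$$
\begin{aligned}
s^k&=c-A^Ty^k,\qquad p^k=(AS_k^{-r}A^T)^{-1}b,\qquad x^k=S_k^{-r}A^Tp^k,\\
\alpha_k&=\gamma\,/\max_i\,(s_i^k)^{r-1}x_i^k,\qquad y^{k+1}=y^k+\alpha_kp^k .
\end{aligned}
$$

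These formulas give

$$
Ax^k=b,\qquad b^Tp^k=\sum_i(s_i^k)^r(x_i^k)^2,\qquad s_i^{k+1}=s_i^k\big(1-\alpha_k(s_i^k)^{r-1}x_i^k\big). \tag{7}
$$

### 3.2 *Convergence for Dual Nondegenerate Problems*

The hypotheses are again those of [1].

**Assumption D1:** $\operatorname{rank}A=m$ and $b\ne0$.

**Assumption D2:** There are a starting point $y^0$ with $c-A^Ty^0>0$ and a feasible point $z$ of (P).

**Assumption D3** (dual nondegeneracy)**:** For every feasible $(y,s)$ of (D), the columns of $A$ indexed by $\{i:s_i=0\}$ are linearly independent.

If $s^k>0$, then (7) and $b\neq0$ give $0<b^Tp^k=z^TS_k^rx^k$. So $x^k$ has a positive entry, $\alpha_k$ is well defined and positive, and $s^{k+1}\ge(1-\gamma)s^k>0$. By weak duality $b^Ty^k\le c^Tz$, and hence

$$
\sum_k\alpha_k\,b^Tp^k<\infty. \tag{8}
$$

The proof in [1] quotes two bounds from the literature (its Lemmas 3.4 and 3.5), which go back to Dikin [2] and to Tseng and Luo [9]. The argument of Lemma 2.4 gives both at once, in the form needed here.

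**Lemma 3.1** *Under Assumptions D1 and D2, there is a constant $C$ such that $\|x^k\|\le C$ and $\|p^k\|\le C\,b^Tp^k$ for all $k$.*

*Proof* The vectors $x^k$ and $v^k:=A^Tp^k=S_k^rx^k$ have the same sign pattern. Let $l$ be the first index at which this pattern occurs. Since $Ax^k=Ax^l=b$,

$$
\sum_i|v_i^l|\,|x_i^k|=b^Tp^l,\qquad \sum_i|x_i^l|\,|v_i^k|=b^Tp^k .
$$

The four vectors have the same support, and only finitely many indices $l$ occur. So the first identity bounds $x^k$, and the second bounds $\|v^k\|$ by a constant multiple of $b^Tp^k$. Since $A^T$ is injective, $\|p^k\|$ is at most a constant multiple of $\|v^k\|$. □

The rest of the argument follows [1].

**Theorem 3.2** ([1, Theorem 3.7]) *Let $r\ge1$ and let Assumptions D1–D3 hold. Then $x^k$ converges to an optimal solution of* (P), *and $(y^k,s^k)$ converges to an optimal solution of* (D).

*Proof* By Lemma 3.1 and (8), $\sum_k\|y^{k+1}-y^k\|<\infty$. So $(y^k,s^k)$ converges to a feasible point $(y^*,s^*)$ of (D).

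Since $\{x^k\}$ and $\{s^k\}$ are bounded and $r\ge1$, the steps $\alpha_k$ are bounded away from zero. Then (8) gives $b^Tp^k\to0$. By (7), every accumulation point $x^*$ of $\{x^k\}$ satisfies $Ax^*=b$ and $x_i^*s_i^*=0$ for all $i$. Under Assumption D3 these conditions determine $x^*$, so $x^k\to x^*$.

If $x_i^*<0$, then by (7) the positive sequence $\{s_i^k\}$ is eventually increasing, which contradicts $x_i^*s_i^*=0$. Thus $x^*$ and $(y^*,s^*)$ are feasible and complementary, hence optimal. □

## 4 Conclusions and Questions for Further Research

The main theorem of [1] follows, under its original hypotheses and for all $r\ge1$, from the descent argument and the finiteness of the set of supports. For $r>1$, Theorem 2.5 removes the nondegeneracy assumption from the primal result, an extension suggested in [1, section 5].

The following questions are not settled here:

- whether nondegeneracy can be dropped for GPAS when $r=1$, where the relative steps $h_i^k$ need not tend to zero;
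- whether the whole sequence $\{x^k\}$ of GPAS converges when (P) has several solutions;
- for which $r$ and which step fractions nondegeneracy can be dropped in GDAS, or in GPAS with $\beta=0$.

On the last point, our proof of Theorem 2.5 uses $\beta>0$, and some restriction is to be expected, since long-step affine scaling with $r=2$ can fail on degenerate linear programs [14].
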